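# The Exact Error Floor of Distributed Nonconvex Optimization under Convex Models of Gradient Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how accurately a connected network can find a stationary point of a smooth nonconvex cost from biased stochastic gradients and compressed messages. We consider every bias model in which the gradients compatible with a given mean response form a convex set, subject to closedness and a growth condition. For every bounded upper semicontinuous loss of the gradient, we determine the minimax error floor, in the worst case over the initial optimality gap. It equals the largest expected loss of a zero-mean random vector taking values in one such set. The floor does not depend on the graph, the compressor, the noise variance or the number of agents.

We then solve the standard model, in which the squared bias is at most $b^2+\theta\|\nabla f\|^2$ with $\theta<1$. In dimension $d\ge2$ we compute the optimal probability of reaching each gradient norm. The smallest squared gradient norm attainable with failure probability $\delta$ is of order $b^2/((1-\theta)\max\{\delta,1-\theta\})$. Hence the known mean-square floor cannot be made a high-confidence guarantee, even under the Polyak–Łojasiewicz condition when $d\ge3$. If each agent's bias obeys this bound and $b,\theta$ are known, a compressed primal–dual SGD algorithm with a new output rule asymptotically attains all the optimal probabilities at once.

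## I. Introduction

Minimizing a sum of private costs over a network is a basic task in learning, estimation and control. Early algorithms treated convex costs [1]. For smooth nonconvex costs, distributed stochastic gradient descent (SGD) attains the rate $\mathcal O(1/\sqrt{nT})$ with $n$ agents and $T$ iterations, which is called linear speedup [2]. Primal–dual corrections give this rate without any bound on the heterogeneity of the costs [3].

When bandwidth is limited, agents can compress the difference between their state and a reference known to their neighbors [4], [5]. Xie *et al.* [6] combined this technique with primal–dual SGD in an algorithm called CP-SGD. Later work treats more general compressors and related corrections [7], [8]. Besides linear speedup for unbiased gradients, [6] gives a result for biased ones: under the Polyak–Łojasiewicz (P–Ł) condition, CP-SGD approaches a neighborhood of the optimum. That bound depends on the graph and the compressor, and no result is given for biased gradients without the P–Ł condition.

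Such a neighborhood, or *error floor*, appears throughout the analysis of biased methods. Ajalloeian and Stich [9] bounded the mean squared gradient of SGD by $b^2/(1-\theta)$ plus vanishing terms, and showed that SGD can stall at this level. Demidovich *et al.* [10] compared many sufficient conditions on the bias. Xu *et al.* [11] bounded the floor of a decentralized tracking method, and Shyam and Bullins [12] studied the limits of biased derivative information. For absolute errors, stopping rules and trust-region methods reach a constant multiple of the error level [13], [14]. To our knowledge, no earlier result determines the best floor over all algorithms for a general bias model and a general measure of accuracy.

The measure matters. With unbiased gradients, a guarantee in expectation becomes a high-confidence guarantee by repeating the run and testing the candidates [15]. With biased gradients the test is itself biased, and we show that no other procedure can replace it. Our contributions are as follows.

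1. For every convex bias model satisfying Assumption 4 and every bounded upper semicontinuous loss, we give a formula for the minimax floor. A compressed algorithm approaches it on every connected graph, with linear speedup in its sampling cost (Theorem 1). No algorithm does better once the initial gap is large enough (Theorem 2). This yields a necessary and sufficient condition for exact convergence within these models (Corollary 1).
2. For the model of [9] with $d\ge2$, we compute the optimal failure probability at every accuracy (Theorem 3). The ratio between the high-confidence and mean-square floors of $\|\nabla f\|^2$ is $4/(1-\theta)$, which is unbounded. For $d\ge3$ the lower bound persists under the P–Ł condition.
3. When this bias bound holds for each agent, CP-SGD with a small consensus gain asymptotically attains all these probabilities simultaneously (Theorem 4). Each agent only has to select its output according to the speed of its own iterates.

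Three classical ideas enter the proofs. The formula is a concave envelope, as in games with incomplete information [16]. The upper bound selects directions by a minimax argument in the style of Blackwell [17]. The lower bound uses the pyramid construction from the calculus of variations [18], [19].

Section II formulates the problem. Section III treats general bias models, and Section IV treats CP-SGD. Section V gives examples and Section VI concludes. The proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $e_j$ is the $j$-th basis vector, and $t_+=\max\{t,0\}$. For $a_1,\dots,a_n\in\mathbb R^d$, we write $\mathbf a$ for the stacked vector and $\bar a$ for the average. The projection $\Pi$ subtracts $\bar a$ from each block. For random vectors, $|a|=(\mathbb E\|a\|^2)^{1/2}$ and $|\mathbf a|=(\frac1n\mathbb E\|\mathbf a\|^2)^{1/2}$. The constant $C$ may change from line to line.

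## II. Preliminaries and Problem Formulation

### A. Distributed Optimization

The agents seek a stationary point of

$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\mathbb R^d.\tag{1}$$

Agent $i$ can query a stochastic gradient $g_i(x,\xi)$, whose mean is denoted by $m_i(x)$. An *algorithm* is any randomized procedure that learns about the costs only through finitely many such queries and returns a point $x^{\rm out}$. In particular, function values are not available.

A *loss* is an upper semicontinuous function $\ell:\mathbb R^d\to[0,\infty)$, and performance is measured by $\mathbb E\,\ell(\nabla f(x^{\rm out}))$. The loss $\ell_\epsilon(v)=\mathbf 1\{\|v\|\ge\epsilon\}$ gives the probability of failing at accuracy $\epsilon$.

### B. Graph Theory

The agents communicate over an undirected graph with positive edge weights. Its Laplacian is $L$, and $\mathbf L=L\otimes I_d$.

### C. Assumptions

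**Assumption 1.** The graph is connected.

**Assumption 2.** Each $\nabla f_i$ is $L_f$-Lipschitz, and $f(0)-f^*\le\Delta$, where $f^*=\inf f$ and $\Delta>0$.

**Assumption 3.** Different queries use independent random variables. For all $i$ and $x$,
$$\mathbb E\|g_i(x,\xi)-m_i(x)\|^2\le\sigma^2,\qquad \|m_i(x)\|\le H(1+\|x\|).$$

The maps $m_i$ are measurable but need not be continuous. A *bias model* is a set $\mathcal B\subset\mathbb R^d\times\mathbb R^d$ of admissible pairs $(v,y)$, where $v$ is a gradient and $y$ is a mean response. Its *ambiguity sets* are $K(y)=\{v:(v,y)\in\mathcal B\}$.

**Assumption 4.** We have $\nabla f(x)\in K(\bar m(x))$ for all $x$, where the bias model satisfies:

(a) $\mathcal B$ is closed, and $0\in K(y)$ for some $y$;

(b) every $K(y)$ is convex;

(c) there are $c_0,C_0>0$ such that
$$\langle y,v\rangle\ge c_0(\|y\|^2+\|v\|^2)-C_0\quad\text{for all }(v,y)\in\mathcal B.\tag{2}$$

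**Remark 1.** Condition (c) only restricts large gradients and responses. Assumption 4 covers absolute errors in any norm, coordinatewise relative errors below one, and Top-$k$ sparsification of the gradient. It excludes responses that discard the magnitude, such as the unscaled sign.

Our main example is the model of [9],

$$\mathcal B_{b,\theta}=\{(v,y):\|y-v\|^2\le b^2+\theta\|v\|^2\},\qquad b\ge0,\ \ 0\le\theta<1.\tag{3}$$

It satisfies (a)–(c), with $c_0=(1-\theta)/2$. For CP-SGD we use its agentwise form, which implies Assumption 4 for this model.

**Assumption 5.** For all $i$ and $x$, $\|m_i(x)-\nabla f_i(x)\|^2\le b^2+\theta\|\nabla f(x)\|^2$.

The biased gradients in [6] have mean squared error at most $\sigma^2$, so they satisfy Assumption 5 with $b=\sigma$ and $\theta=0$. Recall that $f$ satisfies the P–Ł condition if $\frac12\|\nabla f\|^2\ge\nu(f-f^*)$ for some $\nu>0$.

### D. Compression Method

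We use the compressor class of [5], [6].

**Assumption 6.** Each call to the compressor $\mathcal C$ uses fresh randomness. There are $r>0$ and $\varphi\in(0,1]$ such that $\mathbb E\|\mathcal C(x)/r-x\|^2\le(1-\varphi)\|x\|^2$ for all $x$.

With constant parameters, the CP-SGD recursion of [6] is

$$\begin{aligned}
\hat x_{i,k}&=x^c_{i,k}+\mathcal C(x_{i,k}-x^c_{i,k}),\\
x_{i,k+1}&=x_{i,k}-\beta\gamma\textstyle\sum_jL_{ij}\hat x_{j,k}-\beta w_{i,k}-\eta g_{i,k},\\
w_{i,k+1}&=w_{i,k}+\beta\textstyle\sum_jL_{ij}\hat x_{j,k},\\
x^c_{i,k+1}&=x^c_{i,k}+\alpha(\hat x_{i,k}-x^c_{i,k}),
\end{aligned}\tag{4}$$

where $w_{i,0}=x^c_{i,0}=0$ and $g_{i,k}=g_i(x_{i,k},\xi_{i,k})$. Only the compressor output is transmitted.

Throughout, we fix $\gamma>0$, $\alpha\in(0,1/r]$ and $\beta\in(0,\beta_0]$. The threshold $\beta_0$ is given by Lemma 1 in Appendix A and depends only on the graph, $r,\varphi,\gamma$ and $\alpha$. We do not use the convergence theorems of [6].

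## III. The Error Floor of a General Bias Model

For a bias model and a loss, define

$$\Phi(\ell)=\sup\big\{\mathbb E\,\ell(V):\ y\in\mathbb R^d,\ V\text{ takes finitely many values, all in }K(y),\ \mathbb EV=0\big\}.\tag{5}$$

The set $K(y)$ in (5) contains the origin by convexity. By (2), all such sets lie in one bounded region, so $\Phi(\ell)$ is finite.

The zero-mean constraint has a simple source. An oracle can return the same $y$ everywhere while $f$ oscillates with gradients in $K(y)$, and the gradient of a periodic function averages to zero. We show that there is no other obstruction.

### A. Algorithm Description

Let $\ell$ take values in $[0,1]$ and let $\delta\in(0,1)$. Lemma 2 in Appendix A provides a number $\kappa\in(0,1]$ and a *decoder* $u$, both depending only on $\mathcal B$, $\ell$ and $\delta$. The decoder is defined on the lattice $\Lambda=\frac{\kappa}{2\sqrt d}\mathbb Z^d$ and satisfies $\|u(y')\|\le1/\kappa$ and

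$$\ell(v)\le\Phi(\ell)+\delta+\langle u(y'),v\rangle\quad\text{whenever }v\in K(y),\ \|y-y'\|\le\kappa.\tag{6}$$

Thus a step along $-u(y')$ decreases $f$ whenever the loss is noticeably above the floor.

Let $\mathrm{Avg}_R(\mathbf a)$ denote the result of $R$ steps of (4) with $\eta=0$ and $\mathbf x_0=\mathbf a$. This routine approximates $\bar a$ at every agent.

**Algorithm 1 (Decoded descent).** Every agent starts at $0$. For $j=0,\dots,J-1$:

1. Agent $i$ computes the mean $a_i$ of $M$ stochastic gradients at its current point.
2. The agents run $\mathrm{Avg}_R(\mathbf a)$. Agent 1 rounds its result to a nearest point $y'\in\Lambda$.
3. The agents run $\mathrm{Avg}_R(ny',0,\dots,0)$. Agent $i$ rounds its result to a nearest point $y_i'\in\Lambda$.
4. Agent $i$ moves by $-h\,u(y_i')$.

Each agent outputs one of the $J$ points at which it made queries, chosen uniformly.

### B. Convergence Analysis and Lower Bound

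**Theorem 1.** *Suppose Assumptions 1–4 and 6 hold. Let $\ell$ be a loss with values in $[0,1]$, and let $\delta\in(0,1)$. In Algorithm 1 take*

$$h=\frac{\delta\kappa^2}{L_f},\qquad J=\Big\lceil\frac{2L_f\Delta}{\delta^2\kappa^2}\Big\rceil,\qquad M=1+\Big\lfloor\frac{4\sigma^2J}{n\delta\kappa^2}\Big\rfloor,$$

$$R=\Big\lceil C\log\frac{2dJ\,(1+\sigma+H(1+Jh/\kappa))}{\delta\kappa}\Big\rceil,$$

*where $C$ depends only on the graph, $r,\varphi$ and the gains. Then every agent $i$ satisfies*

$$\mathbb E\,\ell(\nabla f(x_i^{\rm out}))\le\Phi(\ell)+4\delta.$$

*Proof:* See Appendix B. ∎

Each agent uses at most $J+4\sigma^2J^2/(n\delta\kappa^2)$ stochastic gradients. Since $J$ and $\kappa$ do not depend on the network, the cost of the noise has linear speedup.

**Theorem 2.** *Let $\mathcal B$ satisfy (a)–(c), let $\ell$ be any loss, and let $L_f,\delta>0$. There are $\Delta$ and $H$ with the following property. For every algorithm, with any number of queries and unrestricted communication, some instance satisfying Assumptions 2–4 has*

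$$\mathbb E\,\ell(\nabla f(x^{\rm out}))\ge\Phi(\ell)-\delta.$$

*The instance has $\sigma=0$ and $f_1=\dots=f_n$.*

*Proof:* See Appendix C. ∎

**Remark 2.** By rescaling the loss, Theorems 1 and 2 show that for every bounded loss

$$\sup_{\Delta,H}\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\,\ell(\nabla f(x^{\rm out}))=\Phi(\ell).$$

The gap $\Delta$ in Theorem 2 depends on $\delta$, but not on the algorithm or its running time. For a fixed small value of $L_f\Delta$, the floor can be lower.

**Corollary 1.** *Under the assumptions of Theorem 1, let*

$$\epsilon^*=\sup\{\|v\|:\ v\in K(y)\text{ and }-tv\in K(y)\text{ for some }y\text{ and some }t>0\}.$$

*For $\epsilon>\epsilon^*$, the probability of $\|\nabla f(x^{\rm out})\|\ge\epsilon$ can be made arbitrarily small. For $0<\epsilon<\epsilon^*$ and large enough $\Delta,H$, its worst-case value is bounded away from zero over all algorithms. In particular, every accuracy can be reached with every confidence, for all $\Delta,H$, if and only if the origin is an extreme point of each ambiguity set that contains it.*

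*Proof:* Let $V$ be admissible in (5), and let $v\ne0$ be an atom of probability $q$. Then $q<1$, and $-qv/(1-q)=\mathbb E[V\mid V\ne v]$ lies in $K(y)$. Hence $\|v\|\le\epsilon^*$, so $\Phi(\ell_\epsilon)=0$ for $\epsilon>\epsilon^*$.

Conversely, a pair $v,-tv\in K(y)$ carries a zero-mean law that gives $v$ positive probability. So $\Phi(\ell_\epsilon)>0$ for $\epsilon<\epsilon^*$. Apply Theorems 1 and 2. ∎

## IV. Speed-Weighted Compressed Primal–Dual SGD

We now consider the model (3). Set

$$\epsilon_0=\frac b{\sqrt{1-\theta}},\qquad \rho(s)=\sqrt{\epsilon_0^2+\theta s^2}.$$

Completing the square shows that the ambiguity sets are balls:

$$K(y)=\{v:\|v-c\|\le\rho(\|c\|)\},\qquad c=\frac y{1-\theta}.\tag{7}$$

For $\epsilon>\epsilon_0$, define

$$p(\epsilon)=\max\left\{\frac{2s(\rho(s)-s)}{\epsilon^2-(\rho(s)-s)^2}\ :\ 0\le s\le\rho(s),\ \ s+\rho(s)\ge\epsilon\right\},\tag{8}$$

with $p(\epsilon)=0$ if no such $s$ exists. The denominator is positive because $\rho(s)-s\le\epsilon_0$.

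### A. Algorithm Description

Let $\pi_0(s)=s(\rho(s)-s)_+$.

**Algorithm 2 (Speed-weighted CP-SGD).**

1. Run (4) for $T$ iterations from $x_{i,0}=0$.
2. For $j=0,\dots,J-1$, with $J=\lfloor T/M\rfloor$, agent $i$ computes
$$G_{i,j}=\frac{x_{i,jM}-x_{i,(j+1)M}}{\eta M},\qquad \pi_{i,j}=\pi_0\Big(\frac{\|G_{i,j}\|}{1-\theta}\Big)+\tau.$$
3. Agent $i$ outputs $x_{i,jM}$ with probability proportional to $\pi_{i,j}$.

The output rule needs no additional gradients or messages, and it can be run online with one stored candidate. It uses $b$ and $\theta$, but not the target accuracy. For $\theta=0$ the weight is $\|G\|(b-\|G\|)_++\tau$, so it favors windows of intermediate speed.

### B. Convergence Analysis

We first identify the limit that applies to all algorithms.

**Theorem 3.** *Let $d\ge2$ and $b>0$, and consider the model (3). Then $\Phi(\ell_\epsilon)=1$ for $\epsilon\le\epsilon_0$, and $\Phi(\ell_\epsilon)=p(\epsilon)$ for $\epsilon>\epsilon_0$. Moreover:*

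*(i) If $\theta=0$, the optimal success probability is*

$$1-p(\epsilon)=\begin{cases}\sqrt{1-b^2/\epsilon^2},& b<\epsilon\le\sqrt2\,b,\\ \epsilon/(2b),&\sqrt2\,b\le\epsilon\le2b,\\ 1,&\epsilon\ge2b.\end{cases}\tag{9}$$

*(ii) For every $\theta$, $p(\epsilon)=0$ if and only if $\epsilon\ge2b/(1-\theta)$. For $\delta\in(0,1)$, the quantile $\epsilon_\delta=\inf\{\epsilon>\epsilon_0:p(\epsilon)\le\delta\}$ satisfies*

$$\frac{\epsilon_0^2}{3m}\le\epsilon_\delta^2\le\frac{\epsilon_0^2}{m},\qquad m=\max\Big\{\delta,\frac{1-\theta}4\Big\}.\tag{10}$$

*(iii) If $d\ge3$ and $\epsilon>\epsilon_0$, Theorem 2 holds for $\ell_\epsilon$ with instances that also satisfy the P–Ł condition. Its constant $\nu>0$ depends on $L_f,b,\theta,\epsilon,\delta$, but not on the algorithm.*

*Proof:* See Appendix D. ∎

**Remark 3.** The mean-square floor $\epsilon_0^2$ and Markov's inequality give the squared accuracy $\epsilon_0^2/\delta$. By (10), no algorithm improves this by more than a factor of three as long as $\delta\ge(1-\theta)/4$. With unbiased gradients, the dependence on $\delta$ can instead be removed by spending more samples [15].

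CP-SGD attains this limit.

**Theorem 4.** *Suppose Assumptions 1–3, 5 and 6 hold. In Algorithm 2 take $\eta=\sqrt{n/T}$, $M=\lceil\eta^{-2/3}\rceil$ and $\tau=\eta^{1/6}$. For all sufficiently large $T$,*

$$\Big(\frac1T\sum_{k=0}^{T-1}\mathbb E\|\nabla f(\bar x_k)\|^2\Big)^{1/2}\le\Big(\epsilon_0^2+\frac{2\Delta+L_f\sigma^2}{(1-\theta)\sqrt{nT}}\Big)^{1/2}+C\sqrt{\frac nT}.\tag{11}$$

*Moreover, for every agent $i$ and simultaneously for all $\epsilon>\epsilon_0$,*

$$\mathbb P\big(\|\nabla f(x_i^{\rm out})\|\ge\epsilon\big)\le p(\epsilon)+C\Big(1+\frac1{\epsilon^2-\epsilon_0^2}\Big)\Big(\frac nT\Big)^{1/12}.\tag{12}$$

*The constant $C$ and the threshold on $T$ depend only on the graph, $r,\varphi$, the gains, $L_f,\Delta,\sigma,b,\theta$ and $\max_i\|\nabla f_i(0)\|$.*

*Proof:* See Appendix E. ∎

**Remark 4.** The hard instances have identical costs and no noise, so they satisfy Assumption 5. For $d\ge2$, the term $p(\epsilon)$ in (12) is therefore optimal at every $\epsilon$. The term $\epsilon_0^2$ in (11) is also optimal: apply Theorem 2 with $\ell(v)=\|v\|^2$, $y=0$ and $V=\pm\epsilon_0e_1$. For $b=0$, (11) gives linear speedup.

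## V. Examples

Since the floors are explicit, we give three worked examples in place of simulations.

**Mean squared error at most $\sigma^2$.** This is the biased setting of [6]. The hard instances for $b=\sigma$ and $\theta=0$ belong to it, so (9) is exact for $d\ge2$. It remains exact over the P–Ł class for $d\ge3$.

| $\epsilon/\sigma$ | 1.1 | 1.25 | $\sqrt2$ | 1.5 | 1.8 | 2 |
|---|---|---|---|---|---|---|
| Markov bound $\sigma^2/\epsilon^2$ | 0.826 | 0.640 | 0.500 | 0.444 | 0.309 | 0.250 |
| Optimal failure probability | 0.583 | 0.400 | 0.293 | 0.250 | 0.100 | 0 |

**Direct compression of local gradients.** Suppose the only information about $f_i$ is $\mathcal C(\nabla f_i(x))$, where $\mathcal C$ is deterministic with $r=1$ and $\varphi<1$. Suppose also that $\frac1n\sum_i\|\nabla f_i-\nabla f\|^2\le\zeta^2$ with $\zeta>0$. By Jensen's inequality, the mean response obeys (3) with $\theta=1-\varphi$ and $b^2=\theta\zeta^2$. Theorem 1 therefore approaches the failure probability $p(\epsilon)$.

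For even $n$ and $d\ge3$, this is optimal in the worst case over compressors. Take the instance $f$ and the response $y$ of Appendix C for the planar law of Appendix D. Give half of the agents the cost $f+\zeta x_3$ and the others $f-\zeta x_3$, where $x_3$ is the third coordinate. Define
$$\mathcal C(v\pm\zeta e_3)=y\pm\zeta e_3\quad\text{for }v\in K(y)\cap\operatorname{span}\{e_1,e_2\},$$
and let $\mathcal C$ be the identity elsewhere. Assumption 6 holds because $\|y-v\|^2\le\theta(\zeta^2+\|v\|^2)$. All responses are constant, so the lower bound applies unchanged. The optimal squared accuracy at failure probability $\delta$ is thus

$$\Theta\left(\frac{(1-\varphi)\zeta^2}{\varphi\max\{\delta,\varphi\}}\right).$$

**Coordinatewise errors.** Let $\|y-v\|_\infty\le b$ and $\ell(v)=\mathbf 1\{\|v\|_\infty\ge\epsilon\}$, with $b<\epsilon\le2b$. Put $q=1-\epsilon/(2b)$. Then $\Phi(\ell)=\min\{1,dq\}$.

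For the upper bound, each coordinate of $V$ has mean zero and lies in an interval of length $2b$. If it can reach $\epsilon$, it is at least $\epsilon-2b$, so Markov's inequality bounds the probability of reaching $\epsilon$ by $q$. The case of $-\epsilon$ is symmetric, and both cannot be reachable. A union bound gives $dq$.

For equality, let coordinate $j$ equal $\epsilon$ when a uniform point of $\mathbb R/\mathbb Z$ lies in $[(j-1)q,jq)$, and $\epsilon-2b$ otherwise. Hence, for $d\ge2$, no positive success probability can be guaranteed over all initial gaps at any accuracy below $2b(1-1/d)$.

## VI. Conclusion

We determined the error floor of smooth nonconvex optimization for all bias models satisfying Assumption 4 and all bounded upper semicontinuous losses. The floor is a property of the bias model and the loss alone, and any connected network can approach it with compressed communication. For combined absolute and relative bias, we computed every optimal failure probability and showed that CP-SGD attains them with a new output rule.

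The floor is a worst case over the initial gap, the hard instances have unbounded solution sets, and the algorithms know the bias model. We do not claim that the rates of approach to the floor are optimal. Nonconvex ambiguity sets and unknown bias levels are not treated here.

## Appendix A. Supporting Lemmas

**Lemma 1.** *Suppose Assumptions 1 and 6 hold, and fix $\gamma>0$ and $\alpha\in(0,1/r]$. There is $\beta_0>0$ such that each $\beta\in(0,\beta_0]$ admits constants $\mu\in(0,1)$ and $C$, independent of $\eta$ and $d$, with the following property.*

*Run (4) with $\eta\ge0$ and square-integrable $\mathbf x_0$ and $\mathbf g_k$, and let $\mathbf q_k$ be any square-integrable sequence. Then $\bar x_{k+1}=\bar x_k-\eta\bar g_k$. Moreover, there are numbers $W_k$ with $|\Pi\mathbf x_k|\le CW_k$ and $W_0\le C(|\mathbf x_0|+\eta|\mathbf q_0|)$ such that*

$$W_{k+1}\le(1-\mu)W_k+C\eta\big(|\mathbf g_k-\mathbf q_k|+|\mathbf q_{k+1}-\mathbf q_k|+|\bar g_k|\big).\tag{13}$$

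*Proof:* Since $\mathbf 1^\top L=0$, we have $\bar w_k=0$, which gives the identity for $\bar x_k$. Put

$$\mathbf e_k=\hat{\mathbf x}_k-\mathbf x_k,\qquad D_k=|\mathbf x_k-\mathbf x_k^c|,\qquad \mathbf y_k=\Big(\Pi\mathbf x_k,\ \mathbf w_k+\frac\eta\beta\Pi\mathbf q_k\Big).$$

Assumption 6 gives $|\mathbf e_k|\le(r+|1-r|)D_k$. From (4),

$$\mathbf y_{k+1}=(I+\beta A)\mathbf y_k+\beta\begin{pmatrix}-\gamma\mathbf L\\ \mathbf L\end{pmatrix}\mathbf e_k+\mathbf d_k,\qquad A=\begin{pmatrix}-\gamma\mathbf L&-I\\ \mathbf L&0\end{pmatrix},\tag{14}$$

where $\mathbf d_k=\big(-\eta\Pi(\mathbf g_k-\mathbf q_k),\ \frac\eta\beta\Pi(\mathbf q_{k+1}-\mathbf q_k)\big)$.

Both blocks of $\mathbf y_k$ lie in the range of $\Pi$. There, the eigenvalues of $A$ are the roots of $z^2+\gamma\lambda z+\lambda$ for the positive eigenvalues $\lambda$ of $L$, so they have negative real parts. Let $P$ be the positive definite solution of $A^\top P+PA=-I$ on this subspace. For some $c>0$ and all small $\beta$, the matrix $I+\beta A$ contracts the norm $\|\cdot\|_P$ by the factor $1-c\beta$. With $Y_k=(\frac1n\mathbb E\|\mathbf y_k\|_P^2)^{1/2}$, we obtain

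$$Y_{k+1}\le(1-c\beta)Y_k+C_1\beta D_k+C_1|\mathbf d_k|,$$

where $C_1$ does not depend on $\beta$.

Next, let $\mathbf z=\mathbf x_k-\mathbf x_k^c$. Then
$$\mathbf x_k-\mathbf x^c_{k+1}=(1-\alpha r)\mathbf z+\alpha r\big(\mathbf z-\mathcal C(\mathbf z)/r\big).$$
Its norm is at most $(1-c')D_k$, where $c'=\alpha r(1-\sqrt{1-\varphi})>0$. We bound $\mathbf x_{k+1}-\mathbf x_k$ by the first block of (14) and the increment of the average. After enlarging $C_1$,

$$D_{k+1}\le(1-c'+C_1\beta)D_k+C_1\beta Y_k+|\mathbf d_k|+\eta|\bar g_k|.$$

Set $W_k=Y_k+\sqrt\beta D_k$. In the resulting bound for $W_{k+1}$, the coefficient of $Y_k$ is $1-c\beta+C_1\beta^{3/2}$. The coefficient of $\sqrt\beta D_k$ is $1-c'+C_1\beta+C_1\sqrt\beta$. Both are at most $1-c\beta/2$ for small $\beta$, which proves (13). ∎

**Lemma 2.** *Let $\mathcal B$ satisfy (a) and (c), let $\ell$ be a loss with values in $[0,1]$, and let $\delta>0$. There is $\kappa\in(0,1]$ such that every $y'\in\mathbb R^d$ admits a vector $u(y')$ of norm at most $1/\kappa$ satisfying (6).*

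*Proof:* Let $K_\kappa(y')=\bigcup_{\|y-y'\|\le\kappa}K(y)$. We claim that, for some $\kappa\in(0,1]$, every finitely valued $V$ in a set $K_\kappa(y')$ satisfies

$$\|\mathbb EV\|\le\kappa\ \Longrightarrow\ \mathbb E\,\ell(V)\le\Phi(\ell)+\delta.\tag{15}$$

Suppose not, and take counterexamples $(y_l',V_l)$ with $\kappa=1/l$. For $v\in K_1(y')$, condition (2) gives

$$\langle y',v\rangle\ge c_0(\|y'\|-1)_+^2+c_0\|v\|^2-\|v\|-C_0\ge c_0(\|y'\|-1)_+^2-C.$$

Averaging and using $\|\mathbb EV_l\|\le1$ shows that the $y'_l$ are bounded. By (2), the atoms of the $V_l$ are then bounded as well.

Apply Carathéodory's theorem to the points $(v,\ell(v))$. We may assume that each $V_l$ has at most $d+2$ atoms, without changing $\mathbb EV_l$ or $\mathbb E\,\ell(V_l)$. Along a subsequence, $y_l'$ converges to some $y$, and the atoms and their probabilities converge. The limit $V$ has mean zero, and it lies in $K(y)$ because $\mathcal B$ is closed. Upper semicontinuity gives $\mathbb E\,\ell(V)\ge\Phi(\ell)+\delta$, which contradicts (5). This proves (15).

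Now fix $y'$. If $K_\kappa(y')$ is empty, take $u=0$. Otherwise let $\mathcal S$ be the convex hull of $\{(v,\ell(v)):v\in K_\kappa(y')\}$. For every $(z,q)\in\mathcal S$,

$$\min_{\|u\|\le1/\kappa}\big(q-\langle u,z\rangle\big)=q-\frac{\|z\|}\kappa\le\Phi(\ell)+\delta.$$

This follows from (15) if $\|z\|\le\kappa$, and from $q\le1$ otherwise. The expression is affine in each argument, $\mathcal S$ is convex, and the ball is compact and convex. By the minimax theorem [20], one vector $u$ gives the inequality for all $(z,q)\in\mathcal S$. ∎

The next lemma is a smooth periodic form of the pyramid construction [18].

**Lemma 3.** *Let $v_0,\dots,v_k$ be affinely independent, and let $\sum_j\lambda_jv_j=0$ for positive weights $\lambda_j$ that sum to one. Let $\delta\in(0,1)$. There are a smooth function $\psi$, bounded together with its derivatives, and a random vector $U$ such that, for all $x$ and $j$,*

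$$\nabla\psi(x)\in\operatorname{conv}\{v_0,\dots,v_k\},\qquad \mathbb P\big(\nabla\psi(x+U)=v_j\big)\ge(1-\delta)\lambda_j.$$

*Proof:* If $k=0$, take $\psi=0$. Otherwise work in $E=\operatorname{span}\{v_j\}$, in which the origin is interior to the convex hull. The set $S=\{x\in E:\max_j\langle v_j,x\rangle\le1\}$ is a bounded simplex. Define

$$\phi(x)=\min\Big\{0,\ \max_j\langle v_j,x\rangle-1\Big\}.$$

This function is Lipschitz and is supported on $S$. Its gradient equals $v_j$ inside the pyramid $S_j\subset S$ on which the $j$-th term is largest. Since $\int\nabla\phi=0$, we have $\sum_j\operatorname{vol}(S_j)v_j=0$. Affine independence then forces $\operatorname{vol}(S_j)=\lambda_j\operatorname{vol}(S)$.

By Vitali's covering theorem, finitely many disjoint copies $a+tS$, with $t>0$, cover all but a fraction $\delta/2$ of an open unit cube of $E$. Put $t\phi((x-a)/t)$ on each copy and zero elsewhere, and extend periodically. The gradient lies almost everywhere in $\{0,v_0,\dots,v_k\}$.

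Convolve with a smooth probability density of small support. The gradient stays in the convex hull. It still equals $v_j$ on a fraction at least $(1-\delta)\lambda_j$ of the cube. Extend the function to $\mathbb R^d$ through the orthogonal projection onto $E$, and take $U$ uniform on the cube. ∎

**Lemma 4.** *Let $(v,y)\in\mathcal B_{b,\theta}$, $c=y/(1-\theta)$ and $s=\|c\|$. Put $Q=\langle c,v\rangle+\pi_0(s)$. For $\epsilon>\epsilon_0$, $\tau\ge0$ and $a_\epsilon=2/(\epsilon^2-\epsilon_0^2)$,*

$$(\pi_0(s)+\tau)\,\ell_\epsilon(v)\le\big(p(\epsilon)+a_\epsilon\tau\big)\,Q.\tag{16}$$

*Proof:* Write $\rho=\rho(s)$. By (7), $\langle c,v\rangle\ge s^2-s\rho$, so $Q\ge0$. This settles the case $\|v\|<\epsilon$.

Let $\|v\|\ge\epsilon$. Then (7) gives $s+\rho\ge\epsilon$ and $2\langle c,v\rangle\ge\epsilon^2+s^2-\rho^2$. If $s>\rho$, then $\pi_0(s)=0$ and $2Q\ge\epsilon^2$. If $s\le\rho$, then

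$$2Q\ge\epsilon^2-(\rho-s)^2\ge\epsilon^2-\epsilon_0^2,$$

and (8) gives $\pi_0(s)\le p(\epsilon)Q$. In both cases $\pi_0(s)\le p(\epsilon)Q$ and $1\le a_\epsilon Q$. ∎

## Appendix B. The Proof of Theorem 1

Call an iteration *successful* if $\|\bar a-\bar m(x)\|\le\kappa/2$ at the common query point $x$, and both averaging calls have error below $\kappa/(4\sqrt d)$ at every agent.

The lattice has spacing $\kappa/(2\sqrt d)$, so rounding moves a point by at most $\kappa/4$. In a successful iteration we therefore have $\|y'-\bar m(x)\|\le\kappa$, and $y_i'=y'$ for all $i$. The agents thus remain at a common point.

**(i) Probability of success.** Condition on a history in which all earlier iterations succeeded. The common point has norm at most $Jh/\kappa$. By Chebyshev's inequality, the sampling condition fails with probability at most

$$\frac{4\sigma^2}{nM\kappa^2}\le\frac\delta J.$$

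Let $S=1+\sigma+H(1+Jh/\kappa)$. Then $|\mathbf a|\le S$. Lemma 1 with $\eta=0$ shows that $\mathrm{Avg}_R$ preserves the average and has error at most $C(1-\mu)^R$ times the norm of its input. In particular, the input of the second call has norm at most $CS$.

By Markov's inequality, each call fails with probability at most $CdS^2(1-\mu)^{2R}/\kappa^2$. The stated choice of $R$ makes this at most $\delta/(2J)$. Hence all iterations succeed with probability at least $1-2\delta$.

**(ii) Descent.** On this event, let $x_j$ be the common iterate and $v_j=\nabla f(x_j)$. Smoothness, the bound $\|u\|\le1/\kappa$ and (6) give

$$f(x_{j+1})\le f(x_j)-h\big(\ell(v_j)-\Phi(\ell)-\delta\big)+\frac{L_fh^2}{2\kappa^2}.$$

Summing over $j$,

$$\frac1J\sum_{j<J}\ell(v_j)\le\Phi(\ell)+\delta+\frac{L_fh}{2\kappa^2}+\frac\Delta{hJ}\le\Phi(\ell)+2\delta.$$

Outside this event the loss is at most one, which adds at most $2\delta$. ∎

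## Appendix C. The Proof of Theorem 2

Choose $y$ and $V$ in (5) with $\mathbb E\,\ell(V)\ge\Phi(\ell)-\delta/2$. The zero-mean probability vectors on the support of $V$ form a polytope. The expected loss is linear, so it is maximized at a vertex. At a vertex, the vectors $(v_j,1)$ with positive weight are linearly independent. We may therefore assume that the atoms of $V$ are affinely independent.

Apply Lemma 3 with a parameter $\delta'$ such that $\delta'\Phi(\ell)\le\delta/2$. Give every agent the cost and the response

$$f_U(x)=h\,\psi(x/h+U),\qquad g_i(x,\xi)\equiv y.$$

Choose $h$ large enough that $\nabla f_U$ is $L_f$-Lipschitz. Take $\Delta=1+2h\|\psi\|_\infty$ and $H=\|y\|$. Since $K(y)$ is convex, $\nabla f_U(x)\in K(y)$ for all $x$. Thus Assumptions 2–4 hold for every value of $U$.

The responses do not depend on $U$, so the output of any algorithm is independent of $U$. Conditioning on the output and using Lemma 3,

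$$\mathbb E\,\ell(\nabla f_U(x^{\rm out}))\ge(1-\delta')\,\mathbb E\,\ell(V)\ge\Phi(\ell)-\delta.$$

Some fixed value of $U$ attains at least this average. ∎

## Appendix D. The Proof of Theorem 3

### A. The value of the floor

For $\epsilon\le\epsilon_0$, take $y=0$ and $V=\pm\epsilon_0e_1$ with equal probabilities. This gives $\Phi(\ell_\epsilon)=1$.

Let $\epsilon>\epsilon_0$, and let $V$ be admissible in (5). Taking expectations in (16) gives

$$(\pi_0(s)+\tau)\,\mathbb P(\|V\|\ge\epsilon)\le(p(\epsilon)+a_\epsilon\tau)\,\pi_0(s).$$

If $\pi_0(s)>0$, take $\tau=0$. Otherwise take $\tau=1$. In both cases the probability is at most $p(\epsilon)$.

Conversely, let $s$ be feasible in (8), with $0<s<\rho$ for $\rho=\rho(s)$. Put $y=(1-\theta)se_1$, $t=\rho-s$, and

$$v_0=-te_1,\qquad v_\pm=ze_1\pm\sqrt{\epsilon^2-z^2}\,e_2,\qquad z=\frac{\epsilon^2+s^2-\rho^2}{2s}.\tag{17}$$

We have $z>0$ because $\rho^2-s^2\le\epsilon_0^2$. We have $z\le\epsilon$ because $|\epsilon-s|\le\rho$. All three points are at distance $\rho$ from $se_1$, so they lie in $K(y)$. Also $\|v_\pm\|=\epsilon$.

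Give $v_+$ and $v_-$ equal probabilities with total

$$\frac t{t+z}=\frac{2st}{\epsilon^2-t^2},$$

and give the remaining mass to $v_0$. This law has mean zero. Maximizing over $s$ proves $\Phi(\ell_\epsilon)\ge p(\epsilon)$.

### B. Parts (i) and (ii)

For (i), scale to $b=1$ and let $1<\epsilon\le2$. With $t=1-s$, we maximize $2t(1-t)/(\epsilon^2-t^2)$ over $0\le t\le2-\epsilon$. The derivative has the sign of $t^2-2\epsilon^2t+\epsilon^2$. The only root of this quadratic in $[0,1]$ is

$$t_*=\frac{\epsilon}{\epsilon+\sqrt{\epsilon^2-1}}.$$

At $t=2-\epsilon$ the quadratic equals $2(\epsilon-1)(\epsilon^2-2)$, so $t_*$ is feasible exactly when $\epsilon\le\sqrt2$. In that case the maximum is $2-1/t_*=1-\sqrt{1-\epsilon^{-2}}$. Otherwise it is attained at $t=2-\epsilon$ and equals $1-\epsilon/2$.

For (ii), note that $s\le\rho(s)$ exactly when $s\le b/(1-\theta)$. On this interval, $s+\rho(s)$ increases from $\epsilon_0$ to $2b/(1-\theta)$. This identifies the zeros of $p$.

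With $t=\rho(s)-s$, we have

$$t^2+2st=\epsilon_0^2-(1-\theta)s^2.\tag{18}$$

It follows that
$$\frac{2st}{\epsilon^2-t^2}\le\frac{\epsilon_0^2-t^2}{\epsilon^2-t^2}\le\frac{\epsilon_0^2}{\epsilon^2}.$$
Together with the description of the zeros, this gives the upper bound in (10).

For $\epsilon_0<\epsilon<2b/(1-\theta)$, choose $s$ with $s+\rho(s)=\epsilon$. Then $s\le\epsilon/2$, the left side of (18) equals $t\epsilon$, and

$$p(\epsilon)\ge\frac t{\epsilon+t}\ge\frac t{2\epsilon}\ge\frac{\epsilon_0^2}{2\epsilon^2}-\frac{1-\theta}8.$$

Hence $p(\epsilon)\le\delta$ implies $\epsilon^2\ge\epsilon_0^2/(3m)$. The same inequality is immediate for $\epsilon\ge2b/(1-\theta)$.

### C. Part (iii)

We assume $p(\epsilon)>0$; otherwise a quadratic cost with exact gradients suffices. Fix a small $\delta'>0$.

**(i) A law with slack.** Slightly increase a maximizer $s$ of (8), so that $s<\rho(s)$ and $s+\rho(s)>\epsilon$. Construct the law (17) at a level $\epsilon'$ slightly above $\epsilon$, and multiply it by $\epsilon/\epsilon'$. The resulting $V$ has mean zero and satisfies $\mathbb P(\|V\|\ge\epsilon)\ge p(\epsilon)-\delta'$.

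The origin is interior to $K(y)$, so the convex hull $D$ of the support of $V$ lies in the interior of $K(y)$. By compactness, there is $\omega>0$ such that

$$\|y-v\|^2+\omega^2\le b^2+\theta\|v\|^2\qquad\text{for all }v\in D.\tag{19}$$

Take $\psi$ and $U$ from Lemma 3 with parameter $\delta'$. The function $\psi$ depends only on the first two coordinates.

**(ii) The instance.** Let $a$ be uniform on $[-\omega/2,\omega/2]$ and independent of $U$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to zero near the origin, and equal to one outside $[-\delta'\omega/2,\delta'\omega/2]$. With $t=x_3-a$, define

$$f(x)=\tfrac12t^2+h\,\chi(t)\,\psi(x/h+U),\qquad g_i(x,\xi)=y+x_3e_3.$$

Choose $h>0$ so small that, for all $t$,

$$h\|\psi\|_\infty\chi(t)\le\frac{t^2}4,\qquad h\|\psi\|_\infty|\chi'(t)|\le\frac{\min\{|t|,\omega\}}2.$$

Then $t^2/4\le f\le3t^2/4$ and $|\partial_3f|\ge|t|/2$. Hence $f^*=0$, and the P–Ł condition holds with $\nu=1/6$.

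The planar part $v=\chi\nabla\psi$ of the gradient lies in $D$, because $0\in D$. The error in the third coordinate is $|a-h\chi'\psi|\le\omega$. By (19),

$$\|g_i-\nabla f\|^2\le b^2+\theta\|v\|^2\le b^2+\theta\|\nabla f\|^2.$$

The Hessian and $f(0)$ are bounded uniformly in $(a,U)$. Replacing $f$ by $\lambda f(\cdot/\lambda)$ and $g_i$ by $g_i(\cdot/\lambda)$ gives any prescribed $L_f$. This rescaling preserves gradient values and divides $\nu$ by $\lambda$, so it suffices to analyze $\lambda=1$.

**(iii) The failure probability.** The responses do not depend on $(a,U)$, so neither does the output. Given the output, $\chi(t)=1$ with probability at least $1-\delta'$. On that event $\|\nabla f\|\ge\|\nabla\psi\|$. Since $U$ is independent of $a$, Lemma 3 shows that the failure probability is at least $(1-\delta')^2(p(\epsilon)-\delta')$. Take $\delta'$ small and fix a worst value of $(a,U)$. ∎

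## Appendix E. The Proof of Theorem 4

### A. The mean-square bound

Write

$$v_k=\nabla f(\bar x_k),\qquad \bar m_k=\frac1n\sum_im_i(x_{i,k}),\qquad \chi_k=\frac{\|\Pi\mathbf x_k\|}{\sqrt n},\qquad B(v)=\sqrt{b^2+\theta\|v\|^2}.$$

All iterates are square-integrable by Assumption 3. The function $B$ is 1-Lipschitz, so Assumptions 2 and 5 give

$$\|m_i(x_{i,k})-\nabla f_i(\bar x_k)\|\le B(v_k)+2L_f\|x_{i,k}-\bar x_k\|.$$

Averaging over the agents,

$$\|\bar m_k-v_k\|\le B(v_k)+2L_f\chi_k.\tag{20}$$

Apply Lemma 1 with $\mathbf q_k=(\nabla f_i(\bar x_k))_{i=1}^n$. Then

$$|\mathbf g_k-\mathbf q_k|\le\sigma+b+|v_k|+CW_k,\qquad |\bar g_k|\le|\mathbf g_k-\mathbf q_k|+|v_k|,\qquad |\mathbf q_{k+1}-\mathbf q_k|\le L_f\eta|\bar g_k|.\tag{21}$$

For small $\eta$, (13) becomes

$$W_{k+1}\le(1-\mu/2)W_k+C\eta(1+|v_k|),\qquad W_0\le C\eta.$$

Let $N^2=\frac1T\sum_{k<T}|v_k|^2$. Young's convolution inequality gives

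$$\frac1T\sum_{k=0}^T\mathbb E\chi_k^2\le\frac CT\sum_{k=0}^TW_k^2\le C\eta^2(1+N)^2.\tag{22}$$

For $\eta L_f\le1$, smoothness and the independence of the noises give

$$\mathbb Ef(\bar x_{k+1})\le\mathbb Ef(\bar x_k)-\frac\eta2|v_k|^2+\frac\eta2|\bar m_k-v_k|^2+\frac{L_f\eta^2\sigma^2}{2n}.$$

Put
$$S=\frac{2\Delta}{\eta T}+\frac{L_f\eta\sigma^2}n=\frac{2\Delta+L_f\sigma^2}{\sqrt{nT}}.$$
Summing over $k$ and using (20), (22) and Minkowski's inequality,

$$N\le\sqrt{S+b^2+\theta N^2}+C\eta(1+N).$$

The function $t\mapsto t-\sqrt{S+b^2+\theta t^2}$ has slope at least $1-\sqrt\theta$ on $t\ge0$. It vanishes at $t_0=\sqrt{(S+b^2)/(1-\theta)}$. Hence $N\le t_0+C\eta(1+N)$. For small $\eta$ this gives $N\le t_0+C\eta$, which is (11).

In particular, $N\le C$. By (21) and (22), also $\frac1T\sum_{k<T}|\bar g_k|^2\le C$.

### B. Speeds are almost admissible responses

Fix an agent $i$ and write

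$$h=\eta M,\qquad G_j=G_{i,j},\qquad V_j=\nabla f(x_{i,jM}),\qquad \tilde x_k=x_{i,k}-\bar x_k.$$

Let $I_j=\{jM,\dots,(j+1)M-1\}$. We write $a_j=\mathcal O_2(t)$ if $\frac1J\sum_{j<J}\mathbb E\|a_j\|^2\le Ct^2$. For large $T$ we have $JM\ge T/2$, and both $h$ and $M^{-1/2}$ are at most $C\eta^{1/3}$.

By (22), $\tilde x_{jM}$ and $\tilde x_{(j+1)M}$ are $\mathcal O_2(\eta\sqrt M)$. The terms $\bar g_k-\bar m_k$ are martingale differences with variance at most $\sigma^2/n$. Therefore

$$G_j=\frac1M\sum_{k\in I_j}\bar g_k+\frac{\tilde x_{jM}-\tilde x_{(j+1)M}}h=\frac1M\sum_{k\in I_j}\bar m_k+\mathcal O_2(M^{-1/2}).\tag{23}$$

Smoothness gives

$$\max_{k\in I_j}\|v_k-V_j\|\le L_f\Big(\|\tilde x_{jM}\|+\eta\sum_{k\in I_j}\|\bar g_k\|\Big)=\mathcal O_2(h).\tag{24}$$

These two estimates show that $G_j$ and $V_j$ are $\mathcal O_2(1)$.

By (20), for $k\in I_j$,

$$\|\bar m_k-V_j\|\le B(V_j)+2\|v_k-V_j\|+2L_f\chi_k.$$

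Average this over $I_j$ and use (22)–(24). We obtain

$$z_j:=\big(\|G_j-V_j\|-B(V_j)\big)_+=\mathcal O_2(\eta^{1/3}).\tag{25}$$

Let $y_j$ be the projection of $G_j$ onto the ball with center $V_j$ and radius $B(V_j)$. Then $(V_j,y_j)\in\mathcal B_{b,\theta}$ and $\|y_j-G_j\|=z_j$.

### C. The weighted output

Write $\pi_j=\pi_{i,j}$, and let $Q_j$ be the quantity in Lemma 4 for the pair $(V_j,y_j)$. The function $\pi_0$ is Lipschitz. Hence

$$\pi_j\ell_\epsilon(V_j)\le(p(\epsilon)+a_\epsilon\tau)Q_j+Cz_j,\qquad Q_j\le\frac{\langle G_j,V_j\rangle}{1-\theta}+\pi_j+Cz_j(1+\|V_j\|).\tag{26}$$

Since $x_{i,(j+1)M}=x_{i,jM}-hG_j$, smoothness gives, on every sample path,

$$\sum_{j<J}\langle G_j,V_j\rangle\le\frac\Delta h+\frac{L_fh}2\sum_{j<J}\|G_j\|^2.\tag{27}$$

Define the nonnegative random variable

$$\mathcal E=\frac1{1-\theta}\Big(\frac\Delta{hJ}+\frac{L_fh}{2J}\sum_{j<J}\|G_j\|^2\Big)+\frac CJ\sum_{j<J}z_j(1+\|V_j\|).$$

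It does not depend on $\epsilon$. Since $hJ\ge\eta T/2=n/(2\eta)$, (25) and the Cauchy–Schwarz inequality give $\mathbb E\,\mathcal E\le C\eta^{1/3}$.

Summing (26) and using (27),

$$\sum_{j<J}\pi_j\ell_\epsilon(V_j)\le(p(\epsilon)+a_\epsilon\tau)\Big(\sum_{j<J}\pi_j+J\mathcal E\Big)+J\mathcal E.$$

Divide by $\sum_j\pi_j$, which is at least $\tau J$, and take expectations. Using $p(\epsilon)\le1$,

$$\mathbb P\big(\|\nabla f(x_i^{\rm out})\|\ge\epsilon\big)\le p(\epsilon)+a_\epsilon\tau+(2+a_\epsilon\tau)\frac{C\eta^{1/3}}\tau.$$

With $\tau=\eta^{1/6}=(n/T)^{1/12}$, this is (12). ∎
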